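# The β-Divergence Posterior Is a Mixture of Conjugate Posteriors: Exact Robust Inference in Logarithmically Many Sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the β-divergence posterior for Bayesian Linear Regression, usually treated as intractable, is exactly a mixture of conjugate posteriors. The mixing variables are one Poisson count per observation and one positive stable variable. For $d$-dimensional responses, the representation holds for all data if $\beta d<2$, and none exists if $\beta d>2$. It gives a Gibbs sampler without tuning parameters that costs one weighted ridge regression per sweep. Although the target is not log-concave, logarithmically many sweeps suffice from an overdispersed start. This holds in high dimension and with a constant fraction of adversarial responses. If the adversary may also alter regressors, both exact inference and its structural variational approximation become NP-hard.

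## 1 Introduction

General Bayesian Inference with the β-divergence (β-D) protects a standard model against outliers without changing the model [1, 2, 3]. Knoblauch, Jewson and Damoulas [4] used it for robust Bayesian On-line Changepoint Detection (BOCPD). To make this feasible, they replace the β-D posterior by the closest member of the conjugate family. This structural approximation is exact in the limit $\beta\to0$, and they observe that it remains accurate well beyond that limit.

This suggests a question: *if the β-D posterior is so close to one conjugate posterior, is it exactly an average of conjugate posteriors?*

Later work has taken other routes. Altamirano et al. [5] count the double exponential in the β-D posterior among its main drawbacks, and they change the divergence to regain conjugacy. Sonobe et al. [6] sample approximately with a bootstrap. Frazier et al. [7] give an exact zig-zag sampler, and Lu et al. [8] debias pseudo-marginal methods for estimated losses. These methods cover more models than ours. To our knowledge, however, neither a conjugate representation of the β-D posterior nor a mixing time bound for it under contamination is known. We make three contributions:

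1. **Exact conjugacy:** The double exponential is a Poisson generating function, and the integral term of the loss is a stable Laplace exponent. The answer is therefore yes, with a sharp threshold at $\beta d=2$ (Theorem 1).
2. **Fast exact inference:** The resulting sampler needs no robust initial estimate and converges in logarithmically many sweeps under adversarial responses. Its rate is explicit and does not depend on the number of regressors (Theorem 2).
3. **A computational barrier:** With any constant fraction of corrupted regressors, no efficient algorithm samples from the β-D posterior or from its structural approximation, unless NP = RP (Theorem 3).

Section 2 gives the representation, Section 3 the sampler and Section 4 the barrier. All proofs are in the Appendix.

## 2 Conjugate Mixtures for Inference with β-Divergences

### 2.1 The β-D posterior for Bayesian Linear Regression

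We use the regression model of [4] on a segment of $n\ge1$ observations. The responses $y_i\in\mathbb R^d$ have regressor matrices $X_i\in\mathbb R^{d\times p}$ and densities $f(y_i|\theta)=\mathcal N(y_i;X_i\mu,\sigma^2I_d)$, where $\theta=(\mu,\tau)$ and $\tau=\sigma^{-2}$.

The Normal-Inverse-Gamma law $\mathrm{NIG}(a,b,m,\Lambda)$ has $\tau\sim\mathrm{Gamma}(a,\text{rate }b)$ and $\mu|\tau\sim\mathcal N(m,(\tau\Lambda)^{-1})$. The prior is $\Pi_0=\mathrm{NIG}(a_0,b_0,\mu_0,\Lambda_0)$. Write $|x|_A^2=x^\top Ax$, and for $\beta>0$ set

$$\alpha=\frac{\beta d}2,\qquad \kappa=(1+\beta)^{-1-d/2},\qquad N(\tau)=n\Big(\frac{\tau}{2\pi}\Big)^{\alpha},\qquad \lambda_i(\theta)=\frac{f(y_i|\theta)^\beta}{\beta}.$$

The β-D loss is $-\beta^{-1}f(y_i|\theta)^\beta+(1+\beta)^{-1}\int f(y|\theta)^{1+\beta}dy$. Evaluating the integral gives the posterior

$$\Pi(d\theta)\propto\Pi_0(d\theta)\exp\Big\{\sum_{i=1}^n\lambda_i(\theta)-\kappa N(\tau)\Big\}.\tag{1}$$

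The loss depends on the units of $y$, and $N(\tau)$ plays the role of the sample size at scale $\sigma$.

### 2.2 Exact conjugacy

For $k\in\mathbb N_0^n$ and $S\ge0$, let $q_{k,S}=\mathrm{NIG}(a,b,m,\Lambda)$ with

$$\begin{aligned}\Lambda&=\Lambda_0+\beta\sum_ik_iX_i^\top X_i,& m&=\Lambda^{-1}\Big(\Lambda_0\mu_0+\beta\sum_ik_iX_i^\top y_i\Big),\\ a&=a_0+\alpha\sum_ik_i,& b&=b_0+S+\frac\beta2\sum_ik_i|y_i-X_im|^2+\frac12|m-\mu_0|^2_{\Lambda_0}.\end{aligned}\tag{2}$$

This is the standard posterior when observation $i$ is counted $\beta k_i$ times and $b_0$ is raised by $S$. For $\alpha\le1$, let $G$ be the positive $\alpha$-stable law with $\int e^{-\tau S}G(dS)=e^{-\kappa N(\tau)}$. It is a point mass if $\alpha=1$.

**Theorem 1.** (a) If $\beta d<2$, then $\Pi$ is proper for every data set, and

$$\Pi=\sum_k\int q_{k,S}\,\mathcal M(k,dS),\qquad \mathcal M(k,dS)\propto\frac{\Gamma(a)}{b^{a}\sqrt{\det\Lambda}}\prod_i\frac{\{\beta(2\pi)^\alpha\}^{-k_i}}{k_i!}\;G(dS).$$

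Given $\theta$, the mixing variables are independent, with

$$k_i\sim\mathrm{Poisson}(\lambda_i(\theta)),\qquad S\sim e^{-\tau S+\kappa N(\tau)}G(dS).\tag{3}$$

The same representation holds for $\beta d=2$ whenever $\Pi$ is proper.

(b) If $\beta d>2$ and no $X_i$ is zero, then $\Pi$ is not a mixture of NIG laws.

Robust inference with the β-D is thus standard inference on randomly reweighted data. Given $\theta$, the weight $\beta k_i$ has mean $f(y_i|\theta)^\beta$ and variance $\beta f(y_i|\theta)^\beta$. A gross outlier almost always gets weight zero. As $\beta\to0$, the weights tend to one and $S$ tends to zero, which is the limit that motivates [4].

Two consequences are immediate. First, the exact predictive required by BOCPD is the $\mathcal M$-average of the usual Student's $t$ predictives. Second, the error $\inf_{q\in\mathrm{NIG}}\mathrm{KL}(q\|\Pi)$ of the structural approximation is at most $\mathbb E_{\mathcal M}\mathrm{KL}(q_{k,S}\|\Pi)$, the mutual information between $\theta$ and $(k,S)$.

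The proof also applies to Exponential models, and to Gamma models of known shape, with a Gamma prior on the rate $\theta$. There $\int f^{1+\beta}$, when finite, is a multiple of $\theta^\beta$. For $\beta<1$, one uses a stable law of index $\beta$.

Both devices have been used for other purposes. Poisson auxiliary variables create minibatches in [9], and stable mixing represents exponential power laws in [10, 11]. What is new is that together they make (1) conjugate.

## 3 Exact General Bayesian Inference

### 3.1 The Poisson–stable sampler

Theorem 1 gives a data augmentation algorithm [12] whose invariant law is exactly $\Pi$.

> **Poisson–stable sampler**
>
> **Input:** a starting point $\theta^{(0)}$ with coefficients $\mu_{\rm in}$ and scale $\sigma_{\rm in}$.
>
> **For** $j=1,2,\dots$
> 1. Draw $(k,S)$ from (3) at $\theta^{(j-1)}$.
> 2. Draw $\theta^{(j)}$ from $q_{k,S}$ in (2).

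The tilted stable variable $S$ can be drawn in bounded expected time [13]. The cost of a sweep is dominated by one weighted ridge regression.

### 3.2 Quantifying convergence

Recent high-dimensional bounds for data augmentation in regression rest on log-concavity, see [14, 15]. Here it fails, because the β-D loss flattens in the tails. Indeed, if $\sigma$ is held fixed, a remote cluster of outliers can create a spurious mode.

We consider fixed regressors, normalized so that $n^{-1}\sum_iX_i^\top X_i=I_p$, and put $L=\max(1,\max_i\|X_i\|^2)$. The clean responses are $X_i\mu_*+\sigma_*e_i$ with independent $e_i\sim\mathcal N(0,I_d)$. An adversary who sees all the data then replaces up to $\eta n$ responses by arbitrary values. Define

$$z=\frac{\mu-\mu_*}{\sigma_*},\qquad u=\log\frac{\sigma^2}{\sigma_*^2},\qquad B_r=\{|z|\le r,\ |u|\le r\},$$

and let $N_*=N(\sigma_*^{-2})$ and $N_{\rm in}=N(\sigma_{\rm in}^{-2})$. We make three assumptions.

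**(A1) No small subset dominates the design.** For all $T\subseteq\{1,\dots,n\}$,
$$\Big\|\frac1n\sum_{i\in T}X_i^\top X_i\Big\|\le K\sqrt{|T|/n}+\eta .$$

**(A2) The start is overdispersed.** The vector $\mu_{\rm in}$ is arbitrary, and $\sigma_{\rm in}\ge\max(\sigma_*,|\mu_{\rm in}-\mu_*|)$.

**(A3) The data outweigh the dimension and the prior.** We have $p\le\eta n$ and
$$p+a_0+\|\Lambda_0\|+\frac{b_0+|\mu_*-\mu_0|^2_{\Lambda_0}}{\sigma_*^2}+\log\frac1{\Pi_0(B_\eta)}\le\eta N_{\rm in}.$$

**Theorem 2.** Let $\beta d<2$ and $K\ge1$, and put
$$\rho=1-\frac{1+\beta^2d/2}{(1+\beta)^2}\;<\;2\beta .$$
For every $\bar\rho\in(\rho,1)$ there are $\eta,c,C>0$, depending only on $(\beta,d,K,\bar\rho)$, with the following property. Under (A1)–(A3), with probability at least $1-Ce^{-cn}$ over the noise, and for every corruption,

$$\big\|\mathrm{Law}(\theta^{(j)})-\Pi\big\|_{\rm TV}\le\sqrt{N_*}\;\bar\rho^{\,(j-j_0)/2}+Cjp\,e^{-cN_{\rm in}/L}$$

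for all $j\ge j_0=\lceil C(1+\log(\sigma_{\rm in}/\sigma_*))\rceil$.

Accuracy $\delta$ therefore takes
$$j=O\big(1+\log(\sigma_{\rm in}/\sigma_*)+\log(N_*/\delta)\big)$$
sweeps, provided that $N_{\rm in}$ exceeds a constant multiple of $L\log(2jp/\delta)$. The size of the outliers plays no role.

Assumption (A1) holds for the location model. It also holds with high probability for independent isotropic sub-Gaussian regressors when $n/p$ is large. In that case a net and a union bound give $\|\sum_{i\in T}X_i^\top X_i\|=O(p+|T|\log(en/|T|))$, and $L=O(p+\log n)$. Overshooting in (A2) is cheap: for $\beta=0.05$ and $d=1$, multiplying $\sigma_{\rm in}$ by $10^6$ only halves $N_{\rm in}$.

The number $\rho$ is the largest fraction of missing information of our augmentation at the true model. This quantity is known to govern the asymptotic speed of EM and Gibbs algorithms [16]. The table evaluates it at values of $\beta$ used in [4].

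| Setting in [4] | $\beta$ | $d$ | $\rho$ | Sweeps per digit of accuracy, $2/\log_{10}(1/\rho)$ |
|---|---|---|---|---|
| Air pollution | 0.005 | 29 | 0.0096 | 1.0 |
| Well-log | 0.05 | 1 | 0.092 | 1.9 |
| Contour plots | 0.25 | 1 | 0.34 | 4.3 |

The sampler avoids spurious modes because it anneals itself. The scale shrinks geometrically, but slowly enough that $|\mu-\mu_*|\le\sigma$ at every sweep. Mukhoty et al. [17] impose a similar schedule by hand for point estimation. Here it is produced by the stable variable.

## 4 Outliers in the Regressors

A condition on the design cannot be avoided, either by changing the algorithm or by settling for the structural approximation. Call a law $q$ *adequate* if
$$\mathrm{KL}(q\|\Pi)\le\inf_{q'\in\mathrm{NIG}}\mathrm{KL}(q'\|\Pi)+\sqrt n .$$
The posterior $\Pi$ is adequate. So is every NIG law that maximizes the Evidence Lower Bound (ELBO) of [4] to within $\sqrt n$.

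**Theorem 3.** Fix $d=1$, $\beta\in(0,2)$ and $\varepsilon>0$. Let $n=p^9$ and $\Pi_0=\mathrm{NIG}(1,1,0,I_p)$. Let the clean data be independent, with $X_i$ uniform on $\{\pm1\}^p$ and $y_i=e_i$. Suppose that a randomized polynomial-time algorithm has the following property. For every replacement of at most $\varepsilon n$ pairs $(X_i,y_i)$ by pairs with integer entries of size at most $n^2$, with probability at least $1/2$ over the clean data, it samples $\mathrm{sign}(\mu)$ within total variation $1/2$ of its law under some adequate $q$. Then NP = RP.

Worst-case hardness is known for several robust point estimators [18]. Theorem 3 concerns the posterior, for a fixed $\beta$ and on data that are almost entirely clean. It does not rule out estimating $\mu_*$. On the same clean data, corrupting only a small constant fraction of responses leaves the problem in the range of Theorem 2.

## 5 Conclusion

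The conjugate family that [4] uses as an approximation generates the β-D posterior exactly when $\beta d<2$. Exact robust inference then costs logarithmically many ridge regressions if the outliers are in the responses, and it is NP-hard if they are also in the regressors.

Theorem 1 and the invariance of $\Pi$ hold for all data, including autoregressions and segments that contain a changepoint. Theorem 2 does not cover those two cases, and we have not computed its constants. The sampler also stores its segment, so it does not replace the constant-memory scheme of [4]. Whether the mixture can be propagated accurately in constant memory remains open.

# Appendix

## A Proof of Theorem 1

(a) The exponent in (1) is at most $N(\tau)/\beta$. For $\alpha<1$, its exponential is integrable under a Gamma law, so $\Pi$ is proper. For $\alpha\le1$, consider the nonnegative measure

$$\Pi_0(d\theta)\prod_i\frac{\lambda_i(\theta)^{k_i}}{k_i!}\;e^{-\tau S}G(dS).\tag{4}$$

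Summing over $k$ and integrating over $S$ gives (1), by Tonelli's theorem. For fixed $\theta$, (4) is proportional to the product law (3). For fixed $(k,S)$, use
$$\lambda_i^{k_i}=\{\beta(2\pi)^\alpha\}^{-k_i}\,\tau^{\alpha k_i}e^{-\tau\beta k_i|y_i-X_i\mu|^2/2}$$
and complete the square. The part of (4) that depends on $\theta$ becomes $\tau^{a+p/2-1}\exp\{-\tau b-\tau|\mu-m|_\Lambda^2/2\}$. This is $q_{k,S}$ times $(2\pi)^{p/2}\Gamma(a)b^{-a}(\det\Lambda)^{-1/2}$, which gives $\mathcal M$.

(b) Any mixing law charges some compact set of NIG parameters. The density of any NIG mixture is therefore at least $c\exp\{-C\tau(1+|\mu|^2)\}$ on $\tau\ge1$, for some $c,C>0$. If $\Pi$ were such a mixture, its continuous density would satisfy this bound at every such point.

Choose $\mu$ with $X_i\mu\ne y_i$ for all $i$. Each $\lambda_i$ is then bounded in $\tau$, so the density of $\Pi$ is $O(e^{-\kappa N(\tau)})$ as $\tau\to\infty$. Since $\alpha>1$, this is a contradiction. ∎

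## B Proof of Theorem 2

We show that $\Pi$ concentrates on $B_r$, that the sampler reaches $B_r$ and stays there, and that entropy contracts on $B_r$. The second step compares each sweep with a population map, as is done for EM in [19].

Throughout, $r\le\min(1/2,\log(1+\beta))$. The constants $c_0,C_0>0$ and those in $O(\cdot)$ depend only on $(\beta,d,K)$. The constants $c,C$ may also depend on tolerances that have already been fixed. None depends on $\eta\le1/4$, which is chosen last. Note that $\beta<2$ and $p\le dL$.

### B.1 Notation and uniform approximations

Put
$$v=e^{-u}=\frac{\sigma_*^2}{\sigma^2},\qquad\Delta=\frac{\mu-\mu_*}\sigma,\qquad R_i=\frac{y_i-X_i\mu}\sigma,\qquad w_i=e^{-\beta|R_i|^2/2}.$$
Then $\beta\lambda_i=N(\tau)w_i/n$. For uncorrupted $i$, $R_i$ equals $R_i^\circ=\sqrt v\,e_i-X_i\Delta$. Completing the square shows that, for any polynomial $P$,

$$\mathbb E\big[e^{-\beta|R_i^\circ|^2/2}P(R_i^\circ)\big]=\frac{g_i\,\mathbb EP(\tilde R_i)}{(1+\beta v)^{d/2}},\qquad \tilde R_i\sim\mathcal N\Big(\frac{-X_i\Delta}{1+\beta v},\frac{vI_d}{1+\beta v}\Big),\tag{5}$$

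where $g_i=\exp\{-\beta|X_i\Delta|^2/(2+2\beta v)\}$. Let $\bar g=n^{-1}\sum_ig_i$ and $W=(1+\beta v)^{-d/2}\bar g$. By Jensen's inequality, $e^{-\beta|\Delta|^2/2}\le\bar g\le1$.

For $|h|\le1$, at most $n/M^2$ indices have $|X_ih|>M$. Hence (A1) gives

$$\Big\|\frac1n\sum_{|X_ih|>M}X_i^\top X_i\Big\|\le\frac KM+\eta,\qquad \frac1n\sum_{|X_ih|\le4K}X_i^\top X_i\succeq\frac12I_p.\tag{6}$$

**Lemma 1.** Fix $\xi>0$ and $\varphi(R,x)=P(R,x)e^{-\beta|R|^2/2}$, where $P$ is a polynomial of degree at most two in $x$. If $\eta$ is small, then with probability at least $1-Ce^{-cn}$,
$$\Big|\frac1n\sum_i\varphi(R_i,X_ih)-\frac1n\sum_i\mathbb E\varphi(R_i^\circ,X_ih)\Big|\le\xi$$
for all corruptions and all $v\le4$, $|\Delta|\le1$, $|h|\le1$.

*Proof.* Multiply $\varphi$ by a Lipschitz cutoff that equals one for $|x|\le M$ and zero for $|x|\ge M+1$. Since $|\varphi|\le C_P(1+|x|^2)$, (6) shows that each average changes by at most $C_P(M^{-2}+K/M+\eta)$. Fix $M$ large.

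The truncated function is bounded and Lipschitz, so undoing the corruption changes its average by at most $C\eta$. The event $n^{-1}\sum_i|e_i|\le2\sqrt d$ has probability at least $1-e^{-n/2}$. On it, both averages are $C$-Lipschitz in $(\sqrt v,\Delta,h)$, by the normalization of the design. Apply Hoeffding's inequality on a net of size $e^{Cp}$, and use $p\le\eta n$. ∎

**Lemma 2.** For any design with $n\ge p+2$ and any $x>0$, with probability at least $1-e^{-2nx^2}$,
$$\sup_{v>0,\ \Delta\in\mathbb R^p}\Big|\frac1n\sum_ie^{-\beta|R_i^\circ|^2/2}-W\Big|\le O\Big(\sqrt{\tfrac pn\log\tfrac{en}p}\Big)+x.$$

*Proof.* The function $e^{-\beta|R|^2/2}$ is an average of indicators $\mathbf 1\{|R|^2\le\omega\}$, so it suffices to bound the deviation for these indicators uniformly in $(v,\Delta,\omega)$. The expressions $|R_i^\circ|^2-\omega$ are $n$ quadratic polynomials in the $p+2$ variables $(\sqrt v,\Delta,\omega)$. Such polynomials have at most $(100n/(p+2))^{p+2}$ sign patterns [20]. Symmetrization and the finite-class maximal inequality bound the expected supremum by the first term. The bounded differences inequality gives the second. ∎

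We use these lemmas finitely many times, and from now on fix data for which their conclusions hold. Define
$$F(v)=\frac v{1+\beta v}+\beta\kappa(1+\beta v)^{d/2}.$$
This function is strictly increasing, with $F(0)=\beta\kappa$ and $F(1)=1$.

### B.2 The posterior concentrates

**Lemma 3.** For fixed $r$ and small $\eta$, $\Pi(B_r^c)\le e^{-cN_*}$.

*Proof.* The exponent in (1) is $N_*\mathcal L(\theta)/\beta$, where
$$\mathcal L(\theta)=v^\alpha\Big(\frac1n\sum_iw_i-\beta\kappa\Big).\tag{7}$$
Fix a small $\xi\le\beta\kappa/2$. Corruption changes $n^{-1}\sum_iw_i$ by at most $\eta$, so Lemma 2 gives $|n^{-1}\sum_iw_i-W|\le\xi$ everywhere.

Choose $V\ge3$ with $(1+\beta V)^{-d/2}\le\beta\kappa/2$. Then $\mathcal L\le0$ for $v\ge V$. For $v\le V$, $\mathcal L$ is within $V^\alpha\xi$ of
$$\psi(v)-v^\alpha(1+\beta v)^{-d/2}(1-\bar g),\qquad \psi(v)=v^\alpha\{(1+\beta v)^{-d/2}-\beta\kappa\}.$$
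Differentiation gives $\psi'(v)=\alpha v^{\alpha-1}(1+\beta v)^{-d/2}(1-F(v))$. Thus $\psi$ increases strictly up to $\psi(1)=\kappa$ and then decreases strictly.

If $|u|\le r$ and $|z|>r$, put $h=z/|z|$. Then $1-g_i\ge c|X_ih|^2$ whenever $|X_ih|\le4K$, so $1-\bar g\ge c/2$ by (6).

Consequently there is $c_r>0$ such that, for small $\xi$ and $\eta$, we have $\mathcal L\le\kappa-2c_r$ outside $B_r$ and $\mathcal L\ge\kappa-c_r$ on $B_\eta$. Hence $\Pi(B_r^c)\le e^{-c_rN_*/\beta}/\Pi_0(B_\eta)$. Now use (A3) and $N_{\rm in}\le N_*$. ∎

### B.3 The sampler reaches $B_r$

**Lemma 4.** Fix $\xi>0$ and let $\eta$ be small. Suppose that
$$|\Delta|\le1,\qquad v\le1+\beta,\qquad\sigma\le e^6\sigma_{\rm in}.\tag{8}$$
Then, with probability at least $1-Cpe^{-cN_{\rm in}/L}$, the next state satisfies

$$\Big|\frac{\mu'-\mu_*}\sigma-\frac{\beta v}{1+\beta v}\Delta\Big|\le\xi,\qquad-\xi\le\log\frac{\sigma'^2}{\sigma^2F(v)}\le\frac\beta2|\Delta|^2+\xi.\tag{9}$$

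*Proof.* Write $N=N(\tau)\ge e^{-12}N_{\rm in}$, and let $\zeta$ be a small tolerance.

*The counts.* Let $A_i=\mathrm{diag}([R_i,-X_i]^\top[R_i,-X_i],\,1)$, a matrix of size $p+2$. Then $\|A_i\|\le L+|R_i|^2$ and $0\preceq A_i\preceq2\,\mathrm{diag}(|R_i|^2,X_i^\top X_i,1)$. For $|s|\le\beta/(4L)$,

$$\begin{aligned}\sum_i\log\mathbb Ee^{s(k_i-\lambda_i)A_i}&=\sum_i\lambda_i(e^{sA_i}-I-sA_i)\\&\preceq\frac{s^2}2\sum_i\lambda_ie^{|s|\|A_i\|}\|A_i\|A_i\preceq C_0s^2LN\,I.\end{aligned}$$

The last step holds whatever the responses are, because $w_ie^{\beta|R_i|^2/4}$ absorbs all powers of $|R_i|$.

For independent symmetric matrices $Y_i$ of size $p+2$ and $s>0$, [21, Theorem 3.6] states that
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge x\Big)\le(p+2)\exp\Big\{-sx+\lambda_{\max}\Big(\sum_i\log\mathbb Ee^{sY_i}\Big)\Big\}.$$
Apply this to both signs, with $s$ a small multiple of $\zeta/L$. It gives $\|\sum_i(k_i-\lambda_i)A_i\|\le\zeta N$ with probability at least $1-Cpe^{-cN/L}$.

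*The regression.* In (2), $m=\mu+\sigma\hat h$ and $\tau b=\tau b_0+\tau S+\frac N2\hat Q(\hat h)$, where $\hat h$ minimizes
$$\hat Q(h)=\frac1N\Big\{\beta\sum_ik_i|R_i-X_ih|^2+\Big|h+\frac{\mu-\mu_0}\sigma\Big|^2_{\Lambda_0}\Big\}.$$
The prior contributes $O(\eta)(1+|h|^2)$, by (A3). Use the bound on the counts, then Lemma 1 for the terms of degree 0, 1 and 2 in $h$, and then (5). This gives $\beta\sum_ik_i/N=W+O(\zeta)$ and, for all $h$,

$$\hat Q(h)=\frac{(1+\beta v)^{-d/2}}n\sum_ig_i\Big|X_i\Big(h+\frac\Delta{1+\beta v}\Big)\Big|^2+\frac{dvW}{1+\beta v}+O(\zeta)(1+|h|^2).$$

We have $W\ge c_0$, and (6) with $h=\Delta$ gives $n^{-1}\sum_ig_iX_i^\top X_i\succeq c_0I$. After decreasing $c_0$, it follows that
$$\Lambda\succeq c_0NI,\qquad\hat h=-\frac\Delta{1+\beta v}+O(\sqrt\zeta),\qquad\hat Q(\hat h)=\frac{dvW}{1+\beta v}+O(\zeta).$$

*The remaining draws.* By (3), $\log\mathbb Ee^{s\tau S}=\kappa N(1-(1-s)^\alpha)$ for $s<1$. Chernoff's bound gives $|\tau S/N-\alpha\kappa|\le\zeta$ except with probability $2e^{-cN}$. Since $a/N=dW/2+O(\zeta)$,
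$$\frac{\tau b}a=\frac v{1+\beta v}+\frac{\beta\kappa}W+O(\zeta).$$
The main term lies between $F(v)$ and $F(v)e^{\beta|\Delta|^2/2}$.

Finally, $b\tau'\sim\mathrm{Gamma}(a,1)$ and $\tau'|\mu'-m|^2_\Lambda\sim\chi^2_p$. By Chernoff's bound and (A3), $|b\tau'/a-1|\le\zeta$ and $\tau'|\mu'-m|^2_\Lambda\le\zeta N$, except with probability $Ce^{-cN}$. Taking $\zeta$ small gives (9). ∎

**Lemma 5.** Fix $r$ and let $\eta$ be small. There is $j_1\le C(1+\log(\sigma_{\rm in}/\sigma_*))$ such that, for every $j\ge j_1$, the states $\theta^{(j_1)},\dots,\theta^{(j)}$ all lie in $B_r$ with probability at least $1-Cjpe^{-cN_{\rm in}/L}$.

*Proof.* Let $\Phi(u)=u+\log F(e^{-u})$, so that $\Phi(0)=0$ and $\Phi'=1-vF'(v)/F(v)$. The ratio $vF'/F$ is a convex combination of $1/(1+\beta v)$ and $\alpha v/(1+\beta v)$. Both lie in $(0,1)$ for $0<v\le1+\beta$. Thus $0<\Phi'<1$ on $[-r,\infty)$, and there is $\delta\in(0,r/4]$ with

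$$-r+2\delta\le\Phi(u)\le\max(u,r)-2\delta\qquad(u\ge-r).\tag{10}$$

Since $\Phi\ge0$ on $[0,\infty)$ and $F$ increases, $F(v)\ge\min(v,1)$. The factor $\beta v/\{(1+\beta v)\sqrt{F(v)}\}$ is therefore at most $\sqrt\beta/2$ for $v\le1$, and at most $6/7$ for $1\le v\le1+\beta$. For small $\xi$, (9) then implies
$$|\Delta'|\le0.9|\Delta|+C_0\xi.$$

Choose $\xi$ so that also $(1+10C_0)\xi\le\delta$. By (A2), $|\Delta_0|\le1$ and $u_0\ge0$. As long as (9) holds at each sweep, induction with (10) and $\beta|\Delta|^2/2\le|\Delta|$ gives

$$|\Delta_j|\le\min(1,\,0.9^j+10C_0\xi),\qquad-r\le u_{j+1}\le\max(u_j,r)-\delta+0.9^j.$$

In particular $u_j\le u_0+12$, so (8) persists and Lemma 4 applies to the next sweep.

Once $0.9^j\le\delta/2$, the value $u_j$ falls by at least $\delta/2$ per sweep until it enters $[-r,r]$, and it then stays there. From then on $|z_j|=e^{u_j/2}|\Delta_j|\le r$. A union bound over the sweeps finishes the proof. ∎

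### B.4 Entropy contracts on $B_r$

Identify $\theta$ with $(z,u)$. Let $e^{-U}$ be the density of $\Pi$ in these coordinates, and let $P_\theta$ be the law (3) of $Z=(k,S)$.

**Lemma 6.** Let $\gamma=\bar\rho/(1-\bar\rho)$. For small $r$ and $\eta$, there is a matrix $H\succ0$ with $\|H\|=O(N_*)$ such that, for all $\theta,\theta'\in B_r$,
$$\nabla^2U(\theta)\succeq H,\qquad\mathrm{KL}(P_\theta\|P_{\theta'})\le\frac\gamma2|\theta-\theta'|_H^2.$$

*Proof.* Let $l_i=\log\lambda_i$, and let dots denote derivatives in the direction $(h,s)$. Then
$$\dot l_i=s\Big(\frac\beta2|R_i|^2-\alpha\Big)+\beta\sqrt v\,R_i^\top X_ih,\qquad\ddot l_i=-\beta\Big(\frac{s^2}2|R_i|^2+2s\sqrt v\,R_i^\top X_ih+v|X_ih|^2\Big).$$

Write $\approx$ for equality up to $\xi N_*(|h|^2+s^2)$, uniformly on $B_r$, where $\xi$ can be made arbitrarily small by taking $r$ and $\eta$ small.

By Lemma 1, applied to each homogeneous term, the sums $\sum_i\lambda_i\dot l_i^2$ and $\sum_i\lambda_i\ddot l_i$ are $\approx$ their expectations on clean data. These expectations may in turn be evaluated at $(v,\Delta)=(1,0)$. Indeed,
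$$|\mathbb E\varphi(R_i^\circ,x)-\mathbb E\varphi(e_i,x)|=O\big((1+|x|^2)\min(1,r+|X_i\Delta|)\big),$$
and only $O(rn)$ indices have $|X_i\Delta|>\sqrt r$. By (A1), the average error for $x=X_ih$ and $|h|\le1$ is $O(\sqrt r+\eta)$.

Put $q=1/(1+\beta)$ and $N_\circ=N_*q^{d/2}$, so that $\kappa N_*=qN_\circ$. Formula (5) now gives

$$\sum_i\lambda_i\dot l_i^2\approx N_\circ\big\{\beta q|h|^2+\alpha q^2(1+\alpha\beta)s^2\big\},\qquad\sum_i\lambda_i\ddot l_i\approx-N_\circ\Big\{|h|^2+\frac{dq}2s^2\Big\}.\tag{11}$$

Up to an affine function, the negative log prior is $e^{-u}(b_0+|\mu-\mu_0|^2_{\Lambda_0}/2)/\sigma_*^2$. By (A3), its Hessian on $B_r$ has norm $O(\eta N_*)$. Using $1-\rho=q^2(1+\alpha\beta)$, we obtain

$$\ddot U\approx\kappa N_*\alpha^2s^2-\sum_i\lambda_i(\dot l_i^2+\ddot l_i)\approx N_\circ\Big\{q|h|^2+\frac d2(1-\rho)s^2\Big\}.\tag{12}$$

Next let $\theta'=\theta+(h,s)$, and let $J(\omega)$ be the divergence between the Poisson laws at $\theta$ and at $\theta+\omega(h,s)$, for $\omega\in[0,1]$. Then $J(0)=J'(0)=0$ and
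$$J''(\omega)=\sum_i\lambda_i(\omega)\dot l_i(\omega)^2+\sum_i\lambda_i(\omega)\ddot l_i(\omega)-\sum_i\lambda_i(0)\ddot l_i(\omega).$$
With $R_i$ and $x_i=\sqrt vX_ih$ evaluated at $\theta$,
$$\ddot l_i(\omega)=-\frac\beta2e^{-\omega s}\big\{s^2|R_i-\omega x_i|^2+4s(R_i-\omega x_i)^\top x_i+2|x_i|^2\big\}.$$
Since $|s|\le2r$, this differs from $\ddot l_i(0)$ by $O(r)(s^2|R_i|^2+|x_i|^2)$. Hence $\sum_i\lambda_i(0)\ddot l_i(\omega)\approx\sum_i\lambda_i(0)\ddot l_i(0)$. By (11), the last two sums in $J''$ cancel up to $\approx$. Thus $2J(1)$ is $\approx$ the first expression in (11).

The divergence between the two laws of $S$ is
$$\kappa N(\tau)\{\alpha(e^{-s}-1)+1-e^{-\alpha s}\}\approx\tfrac12qN_\circ\,\alpha(1-\alpha)s^2.$$
Adding the two parts gives

$$2\,\mathrm{KL}(P_\theta\|P_{\theta'})\approx N_\circ\Big\{(1-q)|h|^2+\frac d2\rho s^2\Big\}.\tag{13}$$

As $\alpha<1$, we have $1-q\le\rho$. The form in (13) is therefore at most $\rho/(1-\rho)<\gamma$ times the form in (12). Take $H$ to be the matrix of (12), multiplied by a constant slightly below one. ∎

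The next argument adapts the transport approach to entropy contraction in [14, 15]. It uses no convexity in $Z$, which is partly discrete here. Write $\nu P=\int P_\theta\,\nu(d\theta)$, and let $\Pi_r$ be $\Pi$ conditioned on $B_r$.

**Lemma 7.** Every law $\nu$ on $B_r$ satisfies $\mathrm{KL}(\nu P\|\Pi_rP)\le\bar\rho\,\mathrm{KL}(\nu\|\Pi_r)$.

*Proof.* Assume that the right side is finite. Let $(\theta_0,\theta_1)$ be an optimal coupling of $\nu$ and $\Pi_r$ for the cost $|\cdot|_H^2$, with expected cost $D$. Let $\nu_t$ be the law of $\theta_t=(1-t)\theta_0+t\theta_1$. Since $B_r$ is convex and $\nabla^2U\succeq H$ on it, displacement convexity [22] gives
$$\mathrm{KL}(\nu_t\|\Pi_r)\le(1-t)\mathrm{KL}(\nu\|\Pi_r)-\tfrac12t(1-t)D.$$

Draw $Z\sim P_{\theta_0}$, and compare the law of $(\theta_t,Z)$ with $\Pi_r(d\theta)P_\theta(dZ)$. Data processing, the chain rule and convexity of KL give
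$$\mathrm{KL}(\nu P\|\Pi_rP)\le\mathrm{KL}(\nu_t\|\Pi_r)+\mathbb E\,\mathrm{KL}(P_{\theta_0}\|P_{\theta_t})\le\mathrm{KL}(\nu_t\|\Pi_r)+\tfrac12\gamma t^2D.$$
At $t=1/(1+\gamma)$, the terms in $D$ cancel and $1-t=\bar\rho$. ∎

### B.5 Completing the proof

Fix $r$ as in Lemma 6, and small enough that $\mathrm{KL}(P_\theta\|P_{\theta'})\le N_*$ on $B_r$. Then choose $\eta$ so that all the lemmas apply.

Consider the restricted chain, which redraws $\theta$ from $q_{k,S}$ until it lies in $B_r$. Its second half-step maps $\Pi_rP$ to $\Pi_r$. From any point of $B_r$, one sweep brings its KL divergence from $\Pi_r$ to at most $N_*$, by convexity and data processing. Each further sweep multiplies this divergence by at most $\bar\rho$, by Lemma 7.

Start the restricted chain at $\theta^{(j_1)}$ if that point is in $B_r$, and anywhere in $B_r$ otherwise. Using the same draws, the two chains agree until the original chain leaves $B_r$. Pinsker's inequality and Lemmas 5 and 3 now give, for $j>j_1$,
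$$\|\mathrm{Law}(\theta^{(j)})-\Pi\|_{\rm TV}\le\sqrt{N_*\bar\rho^{\,j-j_1-1}}+Cjp\,e^{-cN_{\rm in}/L}+e^{-cN_*}.$$
The last term is absorbed by the second. Enlarging $C$ so that $j_0\ge j_1+1$ proves the theorem. ∎

## C Proof of Theorem 3

We reduce from MAX-CUT, which is NP-complete on simple graphs [23]. Take a graph with $p$ vertices, where $p$ is large, and let $s_*\in\{\pm1\}^p$ be a maximum cut, of size $\mathsf c_*$. We may assume $\varepsilon\le\kappa\min(\beta,1)/4$. Here $\mu_*=0$, $\sigma_*=1$, $v=\tau$ and $N_*=n(2\pi)^{-\alpha}$. Constants depend only on $\beta$ and $\varepsilon$.

**The outliers.** Make a list of $J\le3p^2$ affine forms in $\mu$:

- for each vertex $j$, the forms $\mu_j-1/n$ and $\mu_j+1/n$, each listed $p$ times;
- for each edge $\{j,l\}$, the form $\mu_j+\mu_l$, listed once.

For each entry, create $n_1=\lfloor\varepsilon n/J\rfloor$ data pairs for which $X_i\mu-y_i$ equals $n^2$ times the form. Substitute these for the first $n_1J$ clean pairs. Their entries are integers of size at most $n^2$, and $n_1/n\ge cp^{-2}$.

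Call a form *active* if its absolute value is at most $1/(4n)$. Call a vertex *settled* if one of its two forms is active; they cannot both be. An active edge between settled vertices is cut by $\mathrm{sign}(\mu)$. An unsettled vertex loses $p$ active entries and meets fewer than $p$ edges. So at most $p^2+\mathrm{cut}(\mathrm{sign}\,\mu)$ entries are active. Observations from inactive entries have $w_i\le e^{-\beta vn^2/32}$.

**An upper bound on $\mathcal L$.** Recall $\mathcal L$ from (7). By Lemma 2, with probability $1-o(1)$, the mean weight of the remaining clean data is $W+O(p^{-3})$ uniformly in $\theta$. Here $W$ is computed from their regressors.

Take $V$ as in Lemma 3 and $v_0=(\kappa/2)^{1/\alpha}$. Then $\mathcal L\le\kappa/2$ for $v\le v_0$, and $\mathcal L\le0$ for $v\ge V$. Let $v_*$ maximize
$$\Psi(v)=v^\alpha\Big\{\frac{1-n_1J/n}{\sqrt{1+\beta v}}+\frac{n_1}n(p^2+\mathsf c_*)-\beta\kappa\Big\}$$
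over $[v_0,V]$. The maximum satisfies $\Psi_*\ge\Psi(1)\ge\kappa-\varepsilon\ge3\kappa/4$.

Let $E$ be the event that $\mathrm{sign}(\mu)$ is not a maximum cut. The count of active entries gives, for all $\theta$,

$$\mathcal L(\theta)\le\Psi_*+O(p^{-3})-cp^{-2}\mathbf 1_E.\tag{14}$$

**A good conjugate law.** Let $A=\{|\mu-s_*/n|\le n^{-3},\ |v-v_*|\le1/n\}$. On $A$, the $p^2+\mathsf c_*$ entries that vanish at $s_*/n$ give weights $1-O(n^{-2})$. The clean data have $\bar g=1-O(p^2/n^2)$. Hence $\mathcal L\ge\Psi_*-O(p^{-3})$ on $A$.

The law $q_*=\mathrm{NIG}(n^4,\,n^4/v_*,\,s_*/n,\,n^9I_p)$ has $q_*(A^c)=O(n^{-2})$, by Chebyshev's inequality. The formulas for Gamma and Gaussian divergences give $\mathrm{KL}(q_*\|\Pi_0)=O(p\log n)$. Since $\mathcal L\ge-v^\alpha$, the Cauchy–Schwarz inequality shows that $A^c$ contributes at least $-O(1/n)$ to $\mathbb E_{q_*}\mathcal L$.

Now consider
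$$\mathrm{ELBO}(q)=\frac{N_*}\beta\mathbb E_q\mathcal L-\mathrm{KL}(q\|\Pi_0),$$
which equals a constant minus $\mathrm{KL}(q\|\Pi)$. The preceding bounds give $\mathrm{ELBO}(q_*)\ge\frac{N_*}\beta(\Psi_*-O(p^{-3}))$.

**The reduction.** Every adequate $q$ has $\mathrm{ELBO}(q)\ge\mathrm{ELBO}(q_*)-\sqrt n$. As $\sqrt n=O(N_*p^{-3})$ and $\mathrm{KL}(q\|\Pi_0)\ge0$, this implies $\mathbb E_q\mathcal L\ge\Psi_*-O(p^{-3})$. By (14), $q(E)=O(1/p)$.

The reduction generates the clean data itself. The algorithm reads only polynomially many digits of them, and these can be simulated in polynomial time with negligible total variation error. Its output is then a maximum cut with probability at least $1/4-o(1)$. Cut sizes can be checked, so repetition puts MAX-CUT in RP, and NP = RP. ∎
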